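# Projection-Free Statistical Estimation with Logarithmically Many Linear Oracle Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frank-Wolfe methods access the constraint set through a linear oracle (LO). Li, Qu and Xu showed that under restricted strong convexity and a decomposable norm constraint, $O(\log\frac1\epsilon)$ gradients and $O(\frac1\epsilon)$ LO calls suffice, up to the statistical limit of the model. We make the second count logarithmic as well. For every decomposable norm, our algorithm reaches any accuracy $\epsilon$ above a constant multiple of the statistical error with $O(\sqrt\kappa\log\frac1\epsilon)$ full gradients and $O(\kappa m\Psi^2\log\frac1\epsilon)$ LO calls. Here $\kappa$ is the restricted condition number, and $m$ and $\Psi$ are the dimension and the compatibility constant of the model subspace. The ambient dimension does not appear, and the loss may be non-convex. We prove that the factor $\kappa m\Psi^2$ is necessary for deterministic methods. For an arbitrary norm, $m\Psi^2$ can be replaced by the squared Gaussian width of the tangent cone.

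## 1 Introduction

A parameter $\theta^\star\in\mathbb R^p$ can be estimated from $n\ll p$ samples if it has low-dimensional structure. The structure is commonly encoded by a norm $\varphi$, and the estimator $\hat\theta$ solves

$$\min_{\theta\in\Omega} f(\theta)=\frac1n\sum_{i=1}^n f_i(\theta),\qquad \Omega=\{\theta:\varphi(\theta)\le\rho\}.\tag{1}$$

In this regime $f$ is rarely strongly convex, but it often satisfies restricted strong convexity (RSC). Projected gradient descent then converges linearly up to the statistical precision [1].

When projections are expensive, one turns to the Frank-Wolfe (FW) algorithm [2], which only maximizes linear functions over $\Omega$. Conditional gradient sliding (CGS) [3] and its variance-reduced version STORC [4] use few gradients. They make $O(1/\epsilon)$ LO calls, which is unavoidable in general even for strongly convex objectives [5]. We ask whether the structure that makes estimation possible also removes this obstacle.

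**Related Work:** Li, Qu and Xu [6] analyzed CGS and STORC under RSC for an arbitrary decomposable norm. Their main theorem gives $O(n\sqrt{L/\hat\sigma}\log\frac1\epsilon)$ component gradients and $O(LD^2/\epsilon+\sqrt{L/\hat\sigma}\log\frac1\epsilon)$ LO calls. Here $L$ is the global smoothness constant, $\hat\sigma$ an effective strong convexity parameter, and $D$ the diameter of $\Omega$.

Logarithmic LO counts are known for particular sets, including polytopes [7], nuclear norm balls [8] and the spectrahedron [9]. Garber [10] combines accelerated gradient counts with fewer LO calls on such sets under complementarity conditions. For arbitrary sets and convex objectives, Halbey, Welzel and Pokutta [11] obtain $O(p^2\log p\,\log\frac p\epsilon)$ LO calls by cutting planes, reusing oracle answers to save a logarithm. We know of no earlier bound in the generality of [6] that is both logarithmic in $1/\epsilon$ and independent of $p$.

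**Contributions:** We replace the inner FW loop of CGS by a corrective method that rewards the volume spanned by the stored oracle answers. Informally, down to the statistical error:

- For every decomposable norm, $O(\kappa m\Psi^2\log\frac1\epsilon)$ LO calls suffice, with the gradient complexity of CGS. The algorithm does not know $m$, $\Psi$ or the model subspace, and it needs only restricted smoothness.
- For every norm, $O(\kappa w^2\log\frac1\epsilon)$ LO calls suffice. Here $w^2$ is, up to constants, the number of Gaussian measurements that recover $\theta^\star$ [12].
- A variance-reduced version has the same LO bounds and uses fewer gradients than STORC.
- Every deterministic method needs $\Omega(\kappa m\Psi^2)$ LO calls on some decomposable norm.

The main technical step bounds the effective dimension of any mixture of feasible points in terms of the distance from its mean to $\hat\theta$.

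## 2 Problem Setup

Let $\|\cdot\|$ be the Euclidean norm and $\Delta^\star=\hat\theta-\theta^\star$. We scale $\varphi$ and $\rho$ so that $\|\cdot\|\le\varphi$. Given $c$, the LO returns an arbitrary maximizer of $\langle c,\cdot\rangle$ over $\Omega$. The letter $C$ denotes absolute constants.

**Restricted Strong Convexity.** Let $\mathcal E(u,v)=f(u)-f(v)-\langle\nabla f(v),u-v\rangle$. Following [1], we consider the condition that, for some $L\ge\sigma>0$ and $\tau\ge0$, and all $u,v$,

$$\frac\sigma2\|u-v\|^2-\tau\varphi^2(u-v)\le\mathcal E(u,v)\le\frac L2\|u-v\|^2+\tau\varphi^2(u-v).\tag{2}$$

The left inequality is RSC. The right one is weaker than $L$-smoothness. We put $\kappa=L/\sigma$.

**Decomposable regularizer.** Let $M\subseteq\overline M$ be subspaces with $m=\dim\overline M\ge1$, and let $P$ and $Q$ project onto $\overline M$ and $\overline M^\perp$. The norm is *decomposable* [13] if $\varphi(x+y)=\varphi(x)+\varphi(y)$ for all $x\in M$ and $y\in\overline M^\perp$.

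Let $\bar\theta=\Pi_M\theta^\star$. A *sign vector* (compare [14]) is a vector $\upsilon\in\overline M$ such that

$$\langle\upsilon,\bar\theta\rangle=\varphi(\bar\theta),\qquad \varphi(u)\ge\langle\upsilon,u\rangle+\varphi(Qu)\quad\text{for all }u.$$

If $\varphi$ is decomposable and $M=\overline M$, any subgradient of $\varphi|_M$ at $\bar\theta$ is a sign vector.

**Tangent cone.** If $\theta^\star\in\Omega$, let $\mathcal C$ be the set of unit vectors in the cone generated by $\Omega-\theta^\star$. For a bounded set $T$ and a standard Gaussian vector $\mathbf g$, let $\operatorname{width}(T)=\mathbb E\sup_{v\in T}\langle\mathbf g,v\rangle$. We put $w=1+\operatorname{width}(\mathcal C)$.

**Assumptions.** Throughout, (2) holds, and there are $\Psi,e\ge0$ with

$$\varphi(u-\hat\theta)\le2\Psi\|u-\hat\theta\|+e\quad(u\in\Omega),\qquad16\tau\Psi^2\le\sigma.\tag{3}$$

We write $\epsilon_0=\tau e^2$. The first part of (3) is supplied by a standard lemma.

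**Lemma 1.** *(a) If $\varphi$ is decomposable, the first part of (3) holds with*

$$\Psi=\sup_{0\ne x\in\overline M}\frac{\varphi(x)}{\|x\|},\qquad e=\rho-\varphi(\bar\theta)+\varphi(\hat\theta-\bar\theta).$$

*If $\varphi(\hat\theta)=\rho$, then $e\le2\varphi(\Delta^\star)+2\varphi(\Pi_{M^\perp}\theta^\star)$. If $\theta^\star\in M$ and $\rho\le\varphi(\theta^\star)$, then $e\le2\Psi\|\Delta^\star\|$.*

*(b) For any norm with $\theta^\star\in\Omega$, it holds with $\Psi=\frac12\sup_{\mathcal C}\varphi$ and $e=4\Psi\|\Delta^\star\|$.*

In statements about decomposable norms, $\Psi$ and $e$ are those of part (a). The main theorem of [6] assumes $\varphi(\hat\theta)=\rho$ and $\hat\sigma=\sigma-16\tau\Psi^2>0$, so its hypotheses imply ours. It covers accuracies above

$$\hat\sigma\epsilon_{stat}^2=\tau\big(\varphi(\Pi_{M^\perp}\theta^\star)+2\varphi(\Delta^\star)+\Psi\|\Delta^\star\|\big)^2,$$

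and Lemma 1 gives $\epsilon_0\le4\hat\sigma\epsilon_{stat}^2$.

### 2.1 Example: Regression with a General Norm

Suppose we observe $Y_i=\langle X_i,\theta^\star\rangle+\text{noise}$, with independent $X_i\sim N(0,\Sigma_x)$ and $\Sigma_x\succ0$. Let $f_i(\theta)=\frac12(Y_i-\langle X_i,\theta\rangle)^2$. Put $\Xi=\mathbb E\varphi^*(X_1)$, where $\varphi^*$ is the dual norm.

**Lemma 2.** *With probability at least $1-2\exp(-n/C)$, condition (2) holds with $\sigma=\lambda_{\min}(\Sigma_x)/2$, $L=2\lambda_{\max}(\Sigma_x)$ and $\tau=C\Xi^2/n$.*

Our assumptions therefore hold once $n\ge C\Psi^2\Xi^2/\lambda_{\min}(\Sigma_x)$. For $\Sigma_x=I$ we get $\kappa=4$, although the global smoothness constant is of order $1+p/n$.

## 3 Theoretical Results

Our algorithms store a finitely supported probability measure $\nu$ on $\Omega$. Its mean $\bar\nu$ is the current iterate.

**Definition.** For a scale $s>0$, the *volume bonus* of $\nu$ is

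$$V_s(\nu)=\min_{\Sigma\succ0,\ a_0\in\mathbb R^p,\ t>0}\Big\{\mathbb E_{a\sim\nu}\,r(a)+\tfrac12(\operatorname{tr}\Sigma-p-\log\det\Sigma)-\log t\Big\},$$

where $r(a)=\sqrt{t^2+(a-a_0)^\top\Sigma(a-a_0)/s^2}$. The minimizer is unique (Section C). The *effective dimension* $d_s(\nu)$ is the value of $\mathbb E_\nu r$ at the minimizer.

A triple $(d_0,\chi,\zeta)$ with $d_0\ge1$ and $\chi,\zeta\ge0$ is a *profile* of the problem if

$$d_s(\nu)\le d_0+\frac{\chi\|\bar\nu-\hat\theta\|+\zeta}{s}\qquad\text{for all }\nu\text{ and all }s>0.\tag{4}$$

**Lemma 3.** *The following triples are profiles:*

1. *$(1,0,D)$, always;*
2. *$C\cdot(m,\sqrt m\,\Psi,\sqrt m\,e)$, if $\varphi$ is decomposable;*
3. *$(m+1,\Psi,e)$, if $\varphi$ is decomposable and has a sign vector;*
4. *$C\cdot(w^2,w,w\|\Delta^\star\|)$, if $\theta^\star\in\Omega$.*

To project a point $v$ approximately onto $\Omega$, we decrease

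$$F_{v,s}(\nu)=\frac{\|\bar\nu-v\|^2}{2s^2}-V_s(\nu).$$

This function is convex in $\nu$, because $V_s$ is a minimum of affine functions. The construction is a regularized dual form of the method of inscribed ellipsoids [15]. The penalty on $\Sigma$ is the Gaussian relative entropy, which is also used in confidence-weighted learning [16].

**Algorithm 1: Correct$(\nu,v,s)$**

1. Let $S$ be the support of $\nu$.
2. Replace $\nu$ by a minimizer of $F_{v,s}$ over probability measures on $S$.
3. Call the LO to get $a^+\in\arg\max_{a\in\Omega}\langle v-\bar\nu,a\rangle$. Let $g=\langle v-\bar\nu,a^+-\bar\nu\rangle$.
4. If $g<s^2d_s(\nu)$, return $(\nu,g)$. Otherwise add $a^+$ to $S$ and go to step 2.

Step 2 uses neither oracle. As is customary for fully corrective methods, we treat it as solved exactly. Its size is governed by $|S|$, since by (9) below the optimal $\Sigma$ is the identity orthogonally to the affine hull of $S$.

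**Parameter Specification.** Let $\theta_0\in\Omega$ and $\delta_0\ge f(\theta_0)-f(\hat\theta)$. With a sufficiently small absolute constant $c_0>0$, set

$$\mu=\frac\sigma4,\quad\gamma=\frac{c_0}{\sqrt\kappa},\quad\delta_k=\Big(1-\frac\gamma8\Big)^k\delta_0,\quad\eta_k=\frac{\gamma\delta_k}\mu,\quad K=\min\{k:256\,\delta_k\le\epsilon\}.$$

**Algorithm 2: Volumetric conditional gradient sliding**

Set $x_0=y_0=\theta_0$ and $s=\sqrt{\eta_0}$, and let $\nu$ be the point mass at $\theta_0$. For $k=1,\dots,K$:

1. Set $z_k=(1-\gamma)y_{k-1}+\gamma x_{k-1}$ and $\nabla_k=\nabla f(z_k)$.
2. Set $v_k=(1-\gamma)x_{k-1}+\gamma z_k-(\gamma/\mu)\nabla_k$.
3. Set $(\nu,g)\leftarrow\text{Correct}(\nu,v_k,s)$. While $g>\eta_k$, halve $s$ and repeat this call.
4. Set $x_k=\bar\nu$ and $y_k=z_k+\gamma(x_k-x_{k-1})$.

Output $y_K$.

The following theorem covers convex and non-convex losses alike. Write $\mathcal L=\log(2\delta_0/\epsilon)+\log(2+LD^2/\epsilon)$.

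**Theorem 1.** *Assume (2) and (3), and let $0<\epsilon\le\delta_0$ with $\epsilon\ge512\epsilon_0$. Algorithm 2 returns $y_K\in\Omega$ with*

$$f(y_K)-f(\hat\theta)\le\epsilon,\qquad\|y_K-\hat\theta\|^2\le9\epsilon/\sigma.$$

*It evaluates $O(n\sqrt\kappa\log(2\delta_0/\epsilon))$ component gradients. For every profile simultaneously, its number of LO calls is*

$$O\Big((d_0\sqrt\kappa+\chi^2\kappa)\log\frac{2\delta_0}\epsilon+(d_0+\chi^2)\mathcal L+\frac{L\zeta^2}\epsilon\Big).\tag{5}$$

*In particular, for every decomposable norm it is $O(\kappa m\Psi^2\mathcal L+mLe^2/\epsilon)$.*

**Remarks:** The profile $(1,0,D)$ gives $O(LD^2/\epsilon+\sqrt\kappa\log(2\delta_0/\epsilon))$. So both bounds of [6] are retained, on the same range of $\epsilon$ up to an absolute constant. For the other profiles, the coefficient of $1/\epsilon$ involves the statistical error in place of the diameter. That term is absorbed until the statistical error is reached, as the next corollary shows.

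**Corollary 1.** *In Theorem 1, suppose also that $\epsilon\ge\sigma\|\Delta^\star\|^2$. Then $\|y_K-\theta^\star\|^2\le10\epsilon/\sigma$, and the number of LO calls is bounded as follows.*

| Setting | LO calls |
|---|---|
| $\varphi$ decomposable, $\theta^\star\in M$, $\rho\le\varphi(\theta^\star)$ | $O(\kappa m\Psi^2\mathcal L)$ |
| the same, with a sign vector | $O((m\sqrt\kappa+\kappa\Psi^2)\mathcal L)$ |
| any norm, $\rho=\varphi(\theta^\star)$, with $\Psi,e$ from Lemma 1(b) | $O(\kappa w^2\mathcal L)$ |

*In all three settings, every positive $\epsilon\in[512\sigma\|\Delta^\star\|^2,\delta_0]$ is allowed.*

At $\epsilon\asymp\sigma\|\Delta^\star\|^2$, the LO bound of [6] is at least of order $\kappa D^2/\|\Delta^\star\|^2$. It grows polynomially as the estimator becomes more accurate, while ours grows logarithmically. For the nuclear norm, $m$ is of order rank times side length, and methods tailored to that norm, such as [8], can be cheaper. Our bounds require nothing about the norm to be available beyond its LO.

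We next give a variance-reduced version, using the momentum of Katyusha [17] with random snapshots as in [18]. For a profile, define

$$\Gamma_k=d_0+\frac{\chi^2}\gamma+\frac{\zeta^2}{\eta_k},\qquad\lambda_k=\frac{\Gamma_k}{\eta_k}.$$

**Algorithm 3: Variance-reduced version**

The inputs are a profile and parameters $\omega,q,b$. Set $\tilde y_0=\theta_0$ and run Algorithm 2 with these changes.

- In step 1, set $z_k=(1-\gamma-\omega)y_{k-1}+\omega\tilde y_{k-1}+\gamma x_{k-1}$. Draw $b$ independent uniform indices $i$, and set $\nabla_k=\nabla f(\tilde y_{k-1})+\frac1b\sum_i[\nabla f_i(z_k)-\nabla f_i(\tilde y_{k-1})]$.
- In step 3, call Correct once, with $s=\lambda_k^{-1/2}$.
- After step 4, set $\tilde y_k=y_{k-1}$ with probability $q$, and $\tilde y_k=\tilde y_{k-1}$ otherwise.

**Theorem 2.** *Under the conditions of Theorem 1, let each $f_i$ be $L$-smooth.*

*(a) If each $f_i$ is convex, take $\omega=q=\max\{\gamma,1/(2\sqrt n)\}$ and $b=\lceil1/\omega\rceil$.*

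*(b) If each $f_i+\frac l2\|\cdot\|^2$ is convex, where $0\le l\le L$, take $\omega=0$, $q=\gamma$ and $b=\lceil(1+l/\sigma)/\gamma\rceil$.*

*Then Algorithm 3 achieves $\mathbb Ef(y_K)-f(\hat\theta)\le\epsilon$, and its expected number of LO calls satisfies (5) for the given profile. The expected numbers of component gradients are, respectively,*

$$O\Big((n+\sqrt{n\kappa})\log\frac{2\delta_0}\epsilon\Big)\qquad\text{and}\qquad O\Big(\big(n+\kappa(1+l/\sigma)\big)\log\frac{2\delta_0}\epsilon\Big).$$

**Remarks:** The corresponding factors in [6] are at least $n+\kappa^2$ and $n+\kappa^2(1+l/\sigma)$. Our gradient rates are familiar from proximal methods for strongly convex sums [17, 19]. The point of Theorem 2 is that they are compatible with (5).

The last result shows that the first row of Corollary 1 is optimal up to the factor $\mathcal L$.

**Theorem 3.** *Let $m\ge2$, $\psi\ge4$, $L\ge\sigma>0$ and $0<\epsilon\le\sigma/((m-1)\psi^2)$. There are a dimension $p$ and an $L$-smooth, $\sigma$-strongly convex quadratic $f$ with the following property. Consider any deterministic method that knows $f$ and accesses $\Omega$ only through at most $\kappa(m-1)\psi^2/16$ LO calls. Then there are a decomposable norm and a point $\theta^\star\in M$ with*

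$$\dim\overline M=m,\qquad\Psi\le3\psi,\qquad\rho=\varphi(\theta^\star)=2,\qquad\sigma\|\Delta^\star\|^2\le\epsilon,$$

*and valid LO answers, for which the output $x$ is infeasible or has $f(x)-f(\hat\theta)>\epsilon$.*

## 4 Conclusions

Under restricted strong convexity, a projection-free method can converge linearly in both oracles up to the statistical error. Its LO cost is governed by the dimension of the model or the width of the tangent cone. Our results concern oracle counts, and we have not studied the practical cost of the corrective step. We also leave open the logarithmic gap between Corollary 1 and Theorem 3, and lower bounds for randomized methods.

---

# Supplemental Material

## A Proof overview

Each LO call that does not end Algorithm 1 lowers $F_{v,s}$ by an absolute constant.

**Lemma 4.** *Correct$(\nu,v,s)$ terminates. If it returns $\nu'$, it has made at most $1+9[F_{v,s}(\nu)-F_{v,s}(\nu')]$ LO calls.*

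The measure is passed from one call to the next, so the volume bonuses telescope. What remains is the decrease of the quadratic terms,

$$G_k=\tfrac12\|x_{k-1}-v_k\|^2-\tfrac12\|x_k-v_k\|^2.$$

Write $h(u)=f(u)-f(\hat\theta)$, $R(u)=\|u-\hat\theta\|$ and $\mathcal T=\sum_{k=1}^K\Gamma_k$.

**Lemma 5.** *In the setting of Theorem 1 with any profile, or of Theorem 2 with the given profile,*

$$\mathbb E\Big[h(y_k)+\frac\mu2R(x_k)^2\Big]\le256\,\delta_k\quad(k\le K),\qquad\sum_{k=1}^K\lambda_k\,\mathbb E\max\{G_k,0\}=O(\mathcal T).$$

We use two published facts.

**(MD)** [21; 20, Section 9.1]. Let $\mathbf G$ be an $N\times p$ standard Gaussian matrix and $T\subset\mathbb R^p$ a bounded set. For $t\ge0$, with probability at least $1-2\exp(-t^2)$,

$$\sup_{v\in T}\big|\|\mathbf Gv\|-\sqrt N\|v\|\big|\le C\Big(\operatorname{width}(T)+t\sup_{v\in T}\|v\|\Big).$$

**(VC)** [20, Theorem 8.3.23]. Let $\pi_N$ be the empirical measure of $N$ independent samples from $\pi$. For a class of sets of VC dimension at most $d$, where $d\ge1$, we have $\mathbb E\sup_B|\pi_N(B)-\pi(B)|\le C\sqrt{d/N}$.

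## B Proof of Lemma 1 and Lemma 2

*Lemma 1(a).* Let $u\in\Omega$ and $\Delta=u-\hat\theta$. The triangle inequality gives

$$\rho\ge\varphi(\bar\theta+Q\Delta)-\varphi(P\Delta)-\varphi(\hat\theta-\bar\theta).$$

By decomposability, $\varphi(Q\Delta)\le\varphi(P\Delta)+e$. Taking $\Delta=0$ shows that $e\ge0$. In general,

$$\|\Delta\|\le\varphi(\Delta)\le2\Psi\|P\Delta\|+e.\tag{6}$$

If $\varphi(\hat\theta)=\rho$, then $e\le2\varphi(\hat\theta-\bar\theta)$, which gives the first bound on $e$.

If $\theta^\star\in M$ and $\rho\le\varphi(\theta^\star)$, then $e\le\varphi(\Delta^\star)$. Moreover $\varphi(\theta^\star)\ge\varphi(\hat\theta)\ge\varphi(\theta^\star)+\varphi(Q\Delta^\star)-\varphi(P\Delta^\star)$. Hence $\varphi(\Delta^\star)\le2\varphi(P\Delta^\star)\le2\Psi\|\Delta^\star\|$.

*Lemma 1(b).* We have $\varphi(u-\hat\theta)\le2\Psi(\|u-\theta^\star\|+\|\Delta^\star\|)\le2\Psi R(u)+4\Psi\|\Delta^\star\|$. ∎

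*Lemma 2.* For a small absolute constant $c$, apply (MD) with $N=n$, $t=c\sqrt n$ and

$$T=\{\Sigma_x^{1/2}v:\ \|\Sigma_x^{1/2}v\|\le1,\ \varphi(v)\le c\sqrt n/\Xi\}.$$

This set has width at most $c\sqrt n$. By homogeneity, the design matrix $X$ satisfies, for all $v$,

$$\big|\|Xv\|/\sqrt n-\|\Sigma_x^{1/2}v\|\big|\le\tfrac14\|\Sigma_x^{1/2}v\|+C\Xi\varphi(v)/\sqrt n.$$

Square both resulting inequalities, apply Young's inequality, and use $\mathcal E(u+v,u)=\|Xv\|^2/(2n)$. ∎

## C Proof of Lemma 4

**A lifted form.** Replacing each point $a$ by $(a-v)/s$, we may assume $s=1$ and $v=0$, and we drop the subscripts. Let $\tilde a=(a,1)\in\mathbb R^{p+1}$, let $J$ project onto the first $p$ coordinates, and write $\|z\|_\Lambda^2=z^\top\Lambda z$.

The identity $\|\tilde a\|_\Lambda=r(a)$ defines a bijection between triples $(\Sigma,a_0,t)$ and matrices $\Lambda\succ0$. Under it, $\Sigma$ is the upper left block of $\Lambda$, and $\det\Lambda=t^2\det\Sigma$. Thus

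$$V(\nu)=\min_{\Lambda\succ0}\big\{\mathbb E_\nu\|\tilde a\|_\Lambda+\mathcal D(\Lambda)\big\},\qquad\mathcal D(\Lambda)=\tfrac12\big(\operatorname{tr}(J\Lambda)-p-\log\det\Lambda\big).\tag{7}$$

In terms of $E=\Lambda^{1/2}$, the objective is $\mathbb E_\nu\|E\tilde a\|+\frac12\|EJ\|_F^2-\log\det E-\frac p2$, which is strictly convex. Its first two terms are at least $\|E(\bar\nu,1)\|+\frac12\|EJ\|_F^2$, so they grow at least linearly in $\|E\|$, uniformly in $\nu$. The minimizer is therefore unique and stays in a compact subset of the positive definite cone. By Danskin's theorem, the derivative of $V$ at $\nu$ towards the point mass at $a$ is $\|\tilde a\|_\Lambda-d(\nu)$.

**Duality.** Call a pair $(\ell,\Lambda)$, with $\ell\in\mathbb R^{p+1}$ and $\Lambda\succ0$, *feasible for $S$* if $\langle\ell,\tilde a\rangle\ge\|\tilde a\|_\Lambda$ for all $a\in S$. Put

$$U(\ell,\Lambda)=\ell_{p+1}+\tfrac12\|J\ell\|^2+\mathcal D(\Lambda).$$

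For a feasible pair and any $\nu$ on $S$,

$$-F(\nu)\le\langle\ell,(\bar\nu,1)\rangle+\mathcal D(\Lambda)-\tfrac12\|\bar\nu\|^2\le U(\ell,\Lambda).$$

Now let $\nu$ minimize $F$ on $S$. Let $\Lambda$ attain (7), and define $\ell$ by $\langle\ell,\tilde a\rangle=d(\nu)+\langle\bar\nu,a-\bar\nu\rangle$. The first-order condition for $\nu$ says exactly that $(\ell,\Lambda)$ is feasible. Substitution gives $U(\ell,\Lambda)=-F(\nu)$. So this pair minimizes $U$ among pairs feasible for $S$.

**Progress of one call.** Suppose $g\ge d(\nu)$, that is, $\langle\ell,\tilde a^+\rangle\le0$. Let $(\ell',\Lambda')$ be the corresponding optimal pair for $S\cup\{a^+\}$, and let $U$ and $U'$ be the two optimal values. We show that $U'-U\ge\log\frac98$.

Choose an invertible matrix $B$ and numbers $\beta_i>0$ with $\Lambda=B^\top B$ and $\Lambda'=B^\top\operatorname{diag}(\beta_i^2)B$. Put $\ell_+=(\ell'+\ell)/2$ and $\ell_-=(\ell'-\ell)/2$.

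*Case 1: some $\beta_i\le\frac12$.* Let $\Lambda_1=B^\top\operatorname{diag}((1+\beta_i)^2/4)B$. By the triangle inequality, $(\ell_+,\Lambda_1)$ is feasible for $S$. Since $\Lambda_1\preceq(\Lambda+\Lambda')/2$,

$$U\le U(\ell_+,\Lambda_1)\le\frac{U+U'}2-\frac12\sum_i\log\frac{(1+\beta_i)^2}{4\beta_i}.$$

Every summand is nonnegative, and one is at least $\log\frac98$.

*Case 2: all $\beta_i>\frac12$.* Let $\Lambda_2=B^\top\operatorname{diag}(\beta_i)B$. By Cauchy-Schwarz, $\|z\|_{\Lambda_2}^2\le\|z\|_\Lambda\|z\|_{\Lambda'}$. So for $a\in S$,

$$\|\tilde a\|_{\Lambda_2}^2+\langle\ell_-,\tilde a\rangle^2\le\langle\ell,\tilde a\rangle\langle\ell',\tilde a\rangle+\langle\ell_-,\tilde a\rangle^2=\langle\ell_+,\tilde a\rangle^2.$$

Thus $(\ell_+,\Lambda_2+\ell_-\ell_-^\top)$ is feasible for $S$. We also have

$$\Lambda_2\preceq\frac{\Lambda+\Lambda'}2,\qquad(\det\Lambda_2)^2=\det\Lambda\det\Lambda',\qquad\|J\ell_+\|^2+\|J\ell_-\|^2=\frac{\|J\ell\|^2+\|J\ell'\|^2}2.$$

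With the formula for the determinant of a rank-one update, these give

$$U\le\frac{U+U'}2-\frac12\log\big(1+\ell_-^\top\Lambda_2^{-1}\ell_-\big).$$

Finally, $\Lambda_2\preceq2\Lambda'$, so $2\langle\ell_-,\tilde a^+\rangle\ge\|\tilde a^+\|_{\Lambda'}\ge\|\tilde a^+\|_{\Lambda_2}/\sqrt2$. Hence $\ell_-^\top\Lambda_2^{-1}\ell_-\ge\frac18$, as required.

Every LO call but the last therefore lowers $F$ by at least $\log\frac98>\frac19$. The first execution of step 2 does not raise $F$. In the original scale, $t-\log t\ge1$ and the choice $\Sigma=I$, $t=1$, $a_0\in\Omega$ give

$$1\le V_s(\nu)\le1+D/s.\tag{8}$$

So $F$ is bounded below, and the procedure terminates. ∎

## D Proof of Lemma 3

We first take $s=1$. Fix $\nu$, let $\Lambda$ attain (7), and write $r(a)=\|\tilde a\|_\Lambda$ and $d=\mathbb E_\nu r$. Stationarity in $\Lambda$ reads

$$\mathbb E_\nu[\tilde a\tilde a^\top/r(a)]=\Lambda^{-1}-J.$$

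Let $\mathbf u(a)$ consist of the first $p$ coordinates of $\Lambda\tilde a/r(a)$. Since $J\preceq\Lambda^{-1}$, we have $\|\mathbf u(a)\|\le1$. Multiplying the stationarity condition on the left by $\Lambda$, and reading off its blocks and its trace, gives

$$\mathbb E_\nu\mathbf u=0,\qquad\mathbb E_\nu[\mathbf u(a)a^\top]=I-\Sigma,\qquad d=1+\operatorname{tr}(I-\Sigma).\tag{9}$$

**Parts 1 and 3.** By (9), $d=1+\mathbb E_\nu\langle\mathbf u(a),a-\bar\nu\rangle$. Restoring the scale gives $d_s\le1+D/s$.

Also $\operatorname{tr}(P(I-\Sigma))\le m$ and $\operatorname{tr}(Q(I-\Sigma))=\mathbb E_\nu\langle\mathbf u(a),Qa\rangle$. Hence $d_s\le1+m+\mathbb E_\nu\|Qa\|/s$. A sign vector satisfies $\|\upsilon\|^2\le\varphi(\upsilon)\le\Psi\|\upsilon\|$, and therefore

$$\mathbb E_\nu\|Qa\|\le\rho-\langle\upsilon,\bar\nu\rangle=\rho-\varphi(\bar\theta)+\langle\upsilon,\bar\theta-\hat\theta\rangle+\langle\upsilon,\hat\theta-\bar\nu\rangle\le e+\Psi R(\bar\nu).$$

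The other two parts rest on the following statement.

**Claim.** *Let $m\ge1$ be any integer. Suppose $A\in\mathbb R^{m\times p}$, $\theta^\circ\in\mathbb R^p$ and $\zeta_0\ge0$ satisfy $\|a-\theta^\circ\|\le\|A(a-\theta^\circ)\|+\zeta_0$ for all $a\in\Omega$. Then*

$$d_s(\nu)\le C\big(m+\sqrt m\,W/s\big),\qquad W=\|A(\bar\nu-\theta^\circ)\|+\zeta_0.$$

*Proof.* Normalize so that $s=1$ and $\theta^\circ=0$. We build a random affine function that is large on a sample and small on average. We then dominate it by a function of $Aa$, for which (VC) limits such a discrepancy.

Let $\pi$ be the probability measure $\pi(a)=r(a)\nu(a)/d$, and put $\mathcal K(a,a')=\tilde a^\top\Lambda\tilde a'/(r(a)r(a'))$. Then $\mathcal K(a,a)=1$, and stationarity gives

$$\mathbb E_{a'\sim\pi}\mathcal K(a,a')^2=\frac{\tilde a^\top\Lambda(\Lambda^{-1}-J)\Lambda\tilde a}{d\,r(a)^2}\le\frac1d.$$

Draw $a_1,\dots,a_N$ from $\pi$ and uniform signs $\varepsilon_1,\dots,\varepsilon_N$, all independently. The function

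$$Z(a)=r(a)\sum_j\varepsilon_j\mathcal K(a,a_j)$$

is affine in $a$, with gradient $z=\sum_j\varepsilon_j\mathbf u(a_j)$. Computing second moments gives

$$\mathbb E\|z\|\le\sqrt N,\qquad\mathbb E\,\mathbb E_\pi|Z/r|\le\sqrt{N/d}.$$

Moreover, $Z(a_j)/r(a_j)$ equals $\varepsilon_j$ plus a variable that is independent of $\varepsilon_j$ and has second moment at most $N/d$. By Chebyshev's inequality,

$$\mathbb P\big(Z(a_j)\ge r(a_j)/2\big)\ge\tfrac12-2N/d.\tag{10}$$

The hypothesis implies

$$\min_{a\in\Omega}\ \max_{\|\xi\|\le\|z\|}\big[\langle\xi,Aa\rangle-\langle z,a\rangle\big]\ge-\|z\|\zeta_0.$$

Both sets are compact and convex. By the minimax theorem, there is a single $\xi$ with $\|\xi\|\le\|z\|$ such that

$$Y(a):=Z(0)+\langle\xi,Aa\rangle+\|z\|\zeta_0\ge Z(a)\qquad\text{for all }a\in\Omega.$$

Since $Y-Z$ is affine and $\|\bar\nu\|\le W$,

$$\mathbb E_\pi[(Y-Z)/r]=(Y-Z)(\bar\nu)/d\le2\|z\|W/d.$$

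Let $B=\{a:Y(a)\ge r(a)/2\}$. Markov's inequality, applied to the nonnegative function $(|Z|+Y-Z)/r$, gives

$$\mathbb E\,\pi(B)\le2\sqrt{N/d}+4\sqrt N\,W/d.$$

On the other hand, (10) gives $\mathbb E\,\pi_N(B)\ge\frac12-2N/d$.

The set $B$ is the preimage of a half-space under the fixed map $a\mapsto(Aa,r(a))\in\mathbb R^{m+1}$. Such sets form a class of VC dimension at most $m+2$. Choose $N=O(m)$ so that the bound in (VC) is at most $\frac14$. Then

$$\tfrac14\le2N/d+2\sqrt{N/d}+4\sqrt N\,W/d.$$

One of the three terms is at least $\frac1{12}$, so $d\le576N+48\sqrt N\,W$. This proves the Claim.

**Part 2.** By (6), the Claim applies with $\theta^\circ=\hat\theta$, $\zeta_0=e$ and $A=2\Psi P$, written in an orthonormal basis of $\overline M$.

**Part 4.** Apply (MD) with $T=\mathcal C$, $t=1$ and $N=\lceil Cw^2\rceil$. After rescaling, we get a matrix $A$ with $N$ rows such that $1\le\|Av\|\le2$ on $\mathcal C$. The Claim applies with $\theta^\circ=\theta^\star$ and $\zeta_0=0$, and $W\le2R(\bar\nu)+2\|\Delta^\star\|$. ∎

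## E Proof of Lemma 5

In this section the constants $C$ do not depend on $c_0$. We treat both algorithms together, with $\omega=0$ for Algorithm 2. All of $x_k,y_k,z_k,\tilde y_k$ lie in $\Omega$. The definition of $K$ gives $K\ge1/\gamma$ and $\delta_k\ge\epsilon/512\ge\epsilon_0$ for $k\le K$.

**Consequences of RSC.** For $u\in\Omega$, (3) gives

$$\tau\varphi^2(u-\hat\theta)\le6\tau\Psi^2R(u)^2+3\epsilon_0\le\tfrac32\mu R(u)^2+3\epsilon_0.$$

Together with (2) and first-order optimality of $\hat\theta$, this yields

$$\min\{h(u),\mathcal E(\hat\theta,u)\}\ge\tfrac\mu2R(u)^2-3\epsilon_0.\tag{11}$$

Let $\vartheta=0$ for Algorithm 2, and $\vartheta=(\omega+\gamma/2)/q\in[\frac12,\frac32]$ for Algorithm 3. Define

$$\Phi_k=h(y_k)+\tfrac\mu2R(x_k)^2+\vartheta h(\tilde y_k),\qquad H_k=\Phi_k+\Phi_{k-1}+\delta_k.$$

By the preceding bounds and convexity of norms,

$$\mu R(u)^2+\tau\varphi^2(u-\hat\theta)\le CH_k\tag{12}$$

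for $u\in\{x_{k-1},x_k,y_{k-1},z_k\}$, and also for $u=\tilde y_{k-1}$ in Algorithm 3.

**The projection error.** Let $g_k=\max_{u\in\Omega}\langle v_k-x_k,u-x_k\rangle$. Correct always returns $g<s^2+sD$. So the while loop of Algorithm 2 ends, with $g_k\le\eta_k$. In Algorithm 3, (4) and $s^2=\eta_k/\Gamma_k$ give

$$g_k\le2\eta_k+\sqrt{\gamma\eta_k}\,R(x_k)\le27\eta_k+\gamma R(x_k)^2/100.$$

In both cases,

$$\mu g_k\le27\gamma\delta_k+\gamma\Phi_k/50.\tag{13}$$

**The gradient error.** Let $\xi_k=\nabla_k-\nabla f(z_k)$ and $N_k=\gamma^2\|\xi_k\|^2/\mu=4c_0^2\|\xi_k\|^2/L$. We claim that

$$3\,\mathbb EN_k\le\mathbb E\big[\omega\,\mathcal E(\tilde y_{k-1},z_k)+Cc_0^2\gamma H_k\big].\tag{14}$$

For Algorithm 2, $\xi_k=0$. In case (a), convexity and smoothness of the $f_i$ give $b\,\mathbb E\|\xi_k\|^2\le2L\,\mathbb E\,\mathcal E(\tilde y_{k-1},z_k)$. This proves (14) when $24c_0^2\le1$.

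In case (b), we add $\frac l2\|\cdot\|^2$ to each $f_i$, as in [6]. This leaves $\xi_k$ unchanged and makes the components convex and $2L$-smooth. Split the gradient difference along the points $z_k,y_{k-1},\hat\theta,\tilde y_{k-1}$, and use $\mathcal E(u,\hat\theta)\le h(u)$. We get

$$b\,\mathbb E\|\xi_k\|^2\le12\,\mathbb E\Big[L^2\gamma^2\|x_{k-1}-y_{k-1}\|^2+L\sum_{u=y_{k-1},\,\tilde y_{k-1}}\big(h(u)+\tfrac l2R(u)^2\big)\Big].$$

By (12) and $L\gamma^2\le\sigma$, this is at most $CL(1+l/\sigma)\,\mathbb EH_k$. The choice of $b$ gives (14).

**One iteration.** Put $\Delta_k=x_k-x_{k-1}$. We have $y_k=(1-\gamma-\omega)y_{k-1}+\omega\tilde y_{k-1}+\gamma x_k$. Expanding $f$ around $z_k$ gives the identity

$$\begin{aligned}h(y_k)={}&(1-\gamma-\omega)\big[h(y_{k-1})-\mathcal E(y_{k-1},z_k)\big]+\omega\big[h(\tilde y_{k-1})-\mathcal E(\tilde y_{k-1},z_k)\big]\\&-\gamma\mathcal E(\hat\theta,z_k)+\gamma\langle\nabla_k-\xi_k,x_k-\hat\theta\rangle+\mathcal E(y_k,z_k).\end{aligned}$$

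We bound its terms as follows.

1. From $\langle x_k-v_k,x_k-\hat\theta\rangle\le g_k$ and the definition of $v_k$,
$$\gamma\langle\nabla_k,x_k-\hat\theta\rangle\le\mu g_k+\tfrac\mu2\big[(1-\gamma)R(x_{k-1})^2+\gamma R(z_k)^2-R(x_k)^2-(1-\gamma)\|\Delta_k\|^2\big].$$
By (11), $-\gamma\mathcal E(\hat\theta,z_k)$ cancels the term in $R(z_k)$ at a cost of $3\gamma\delta_k$.

2. Since $\xi_k$ is centered given the past,
$$-\gamma\,\mathbb E\langle\xi_k,x_k-\hat\theta\rangle=-\gamma\,\mathbb E\langle\xi_k,\Delta_k\rangle\le\mathbb E\big[\tfrac\mu8\|\Delta_k\|^2+2N_k\big].$$

3. Since $y_k-z_k=\gamma\Delta_k$, (2) and (12) give $\mathcal E(y_k,z_k)\le2c_0^2\mu\|\Delta_k\|^2+C\gamma^2H_k$.

4. We have $\mathcal E(y_{k-1},z_k)\ge-C\gamma^2H_k$. If $\omega>0$, this holds because $f$ is convex. If $\omega=0$, it follows from (2), (12) and $y_{k-1}-z_k=\gamma(y_{k-1}-x_{k-1})$.

5. In Algorithm 3, add $\vartheta\,\mathbb Eh(\tilde y_k)$ to both sides. The coefficients of $h(y_{k-1})$ and $h(\tilde y_{k-1})$ become $1-\gamma/2$ and $\vartheta-\gamma/2\le(1-\gamma/3)\vartheta$.

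Let $S_k=|\mathcal E(y_{k-1},z_k)|+\mu\|\Delta_k\|^2+N_k$. For small $c_0$, these five bounds with (13), (14) and $\gamma\le c_0$ give

$$\mathbb E\big[\Phi_k+\tfrac14S_k\big]\le\mathbb E\big[(1-\tfrac\gamma3)\Phi_{k-1}+\tfrac\gamma{50}\Phi_k+Cc_0\gamma H_k\big]+30\gamma\delta_k.$$

Fix $c_0$ so that also $Cc_0\le\frac1{50}$. Rearranging,

$$\mathbb E\big[\Phi_k+\tfrac14S_k\big]\le(1-\tfrac\gamma4)\,\mathbb E\Phi_{k-1}+32\gamma\delta_k.\tag{15}$$

By (11), $\Phi_0\le7\delta_0$. Since $(1-\frac\gamma4)\delta_{k-1}\le(1-\frac\gamma8)\delta_k$, induction gives $\mathbb E\Phi_k\le256\delta_k$. This proves the first assertion, and shows that $\mathbb EH_k=O(\delta_k)$.

**The sum of the $G_k$.** The sequences $\Gamma_k$ and $\lambda_k$ are nondecreasing, and

$$(1-\tfrac\gamma4)\lambda_k\le\lambda_{k-1},\qquad\gamma\lambda_k\delta_k=\mu\Gamma_k,\qquad\lambda_0\delta_0=\mu\Gamma_0/\gamma\le\mu\mathcal T.$$

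Multiplying (15) by $\lambda_k$ and summing therefore gives

$$\sum_{k=1}^K\lambda_k\,\mathbb E[S_k+\gamma H_k]=O(\mu\mathcal T).\tag{16}$$

For $k\ge2$, the definition of $g_{k-1}$ gives

$$G_k\le\langle v_k-x_{k-1},\Delta_k\rangle\le g_{k-1}+\langle v_k-v_{k-1},\Delta_k\rangle,$$

and

$$\mu(v_k-v_{k-1})=\mu(1-\gamma)\Delta_{k-1}+\mu\gamma(z_k-z_{k-1})+\gamma(\xi_{k-1}-\xi_k)+\gamma\big(\nabla f(z_{k-1})-\nabla f(z_k)\big).$$

Put $B_k=S_k+S_{k-1}+\gamma(H_k+H_{k-1})$. By (13), $\mu g_{k-1}\le CB_k$. By Young's inequality and (12), each of the first three terms has inner product at most $CB_k$ with $\Delta_k$.

For the fourth, let $y=y_{k-1}$ and $y'=y-\gamma\Delta_k$. Its inner product with $\Delta_k$ equals

$$\mathcal E(y',z_{k-1})-\mathcal E(y,z_{k-1})+\mathcal E(y,z_k)-\mathcal E(y',z_k).$$

The first two terms are at most $CB_k$ by (2) and (12), because $y'-z_{k-1}=\gamma(\Delta_{k-1}-\Delta_k)$ and $y-z_{k-1}=\gamma\Delta_{k-1}$. The third is at most $S_k$. The last is nonpositive if $f$ is convex. Otherwise $\omega=0$ and $y'-z_k=\gamma(y_{k-1}-x_k)$, so it is at most $C\gamma^2H_k$. Thus $\mu G_k\le CB_k$.

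For $k=1$, we have $z_1=x_0$ and $\xi_1=0$. Hence

$$\mu G_1\le\langle\nabla f(z_1),z_1-y_1\rangle\le\delta_0+\mathcal E(y_1,z_1)\le CH_1.$$

The second assertion now follows from (16) and $\lambda_1\delta_1=O(\mu\mathcal T)$. ∎

## F Proof of Theorem 1, Theorem 2 and Corollary 1

**Accuracy and Gradient Complexity.** Lemma 5 gives the bound on $h(y_K)$, and (11) gives the bound on the distance. We have $K=O(\sqrt\kappa\log(2\delta_0/\epsilon))$. Algorithm 2 uses $nK$ component gradients. Algorithm 3 uses at most $n+K(2b+qn)$ in expectation. Substituting the parameters gives the stated counts.

**LO Complexity.** Since $\sum_{k\le K}1/\eta_k\le8/(\gamma\eta_K)=O(L/\epsilon)$,

$$\mathcal T=O\big((d_0\sqrt\kappa+\chi^2\kappa)\log(2\delta_0/\epsilon)+L\zeta^2/\epsilon\big).$$

It suffices to bound the expected number of calls by $O(\mathcal T+(d_0+\chi^2)\mathcal L)$. Let $W_k=\chi R(x_k)+\zeta$. Lemma 5 gives $\mathbb EW_k^2=O(\eta_k\Gamma_k)$. For Algorithm 2 this bound is deterministic.

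*Step 1: $s^{-2}=O(\lambda_k)$ throughout iteration $k$.* For Algorithm 3 this is the definition of $s$. For Algorithm 2 it holds initially, and $\lambda_k$ increases, so only halvings need attention.

Suppose a call at scale $s$ in iteration $k$ returns $(\nu,g)$ with $g>\eta_k$. Adding the inequalities $\langle v_k-\bar\nu,x_k-\bar\nu\rangle\le g$ and $\langle v_k-x_k,\bar\nu-x_k\rangle\le\eta_k$ gives $\|\bar\nu-x_k\|^2\le2g$. The stopping rule and (4) then give $g\le d_0s^2+s\chi\sqrt{2g}+sW_k$. Hence

$$\eta_k<g\le2(d_0+\chi^2)s^2+2sW_k.\tag{17}$$

Dividing by $\eta_k$ gives $1\le2\lambda_ks^2+O(s\sqrt{\lambda_k})$. So $(s/2)^{-2}=O(\lambda_k)$, as claimed.

For Algorithm 2 this argument applies to every profile. Using $(1,0,D)$, the final scale satisfies $s^{-2}=O((1+D^2/\eta_K)/\eta_K)$. The whole run therefore has $O(\mathcal L)$ halvings.

*Step 2: the quadratic terms.* Sum Lemma 4 over all calls of Correct. The additive ones contribute $K+O(\mathcal L)$.

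The first call of iteration $k$ lowers $\frac12\|\bar\nu-v_k\|^2$ by at most $G_k+\eta_k$. Indeed, in Algorithm 3 the decrease is $G_k$, and in Algorithm 2 the point $x_k$ minimizes this function over $\Omega$ to within $\eta_k$. By Step 1 and Lemma 5, these calls contribute $O(\mathcal T)$.

A call that follows a halving from scale $s$ lowers the same function by at most the preceding gap $g$. By (17), it contributes at most

$$36g/s^2\le72(d_0+\chi^2+W_k/s).$$

Within iteration $k$, the terms $W_k/s$ form a geometric series with sum $O(W_k\sqrt{\lambda_k})=O(\Gamma_k)$. So these calls contribute $O((d_0+\chi^2)\mathcal L+\mathcal T)$.

*Step 3: the volume terms.* The scale never increases, and decreasing $s$ cannot decrease $V_s(\nu)$. The volume terms therefore sum to at most $9V_s(\nu)$, evaluated at the final $s$ and $\nu$.

Halving $s$ with $(\Sigma,a_0,t)$ fixed at most doubles $r$. Hence $V_{s/2}\le V_s+d_s$ at every scale. Iterating this $j$ times and using (4) and (8),

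$$V_s(\nu)\le1+2^{-j}D/s+jd_0+W_K/s.$$

Take the least $j\ge0$ with $2^{-j}D\le\sqrt{\eta_K}$, so that $j=O(\mathcal L)$. By Step 1, the expectation of the right side is $O(\Gamma_K+d_0\mathcal L)$. This proves (5) for both algorithms. The bound for decomposable norms follows from Lemma 3 and $\Psi\ge1$. ∎

**Corollary 1.** By Lemma 1, $e\le4\Psi\|\Delta^\star\|$ in all three settings, so $\epsilon_0\le\sigma\|\Delta^\star\|^2$. Profiles 2, 3 and 4 of Lemma 3 have $\zeta=O(\chi\|\Delta^\star\|)$ in the respective settings. Hence $L\zeta^2/\epsilon=O(\kappa\chi^2)$, and (5) gives the table. The distance bound follows from the triangle inequality. ∎

## G Proof of Theorem 3

We use a resisting oracle [22]. A hidden target vertex also appears in the lower bounds of [23] for a different oracle. Here the feasible set must in addition be the ball of a decomposable norm. The notation of this section is local.

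**The instance.** Put

$$r=m-1,\quad T_0=\frac{\kappa r\psi^2}{16}\ge r,\quad T=\lfloor T_0\rfloor,\quad\alpha=\frac1{\psi\sqrt r},\quad\lambda=\frac{\sqrt{\epsilon/\sigma}}\alpha\le1.$$

We may assume that the method makes exactly $T$ queries. Take an orthogonal decomposition $\mathbb R^p=\mathbb Ro\oplus G\oplus U\oplus W$, where $\|o\|=1$, $\dim G=r-1$, $\dim U=2T$ and $\dim W=T+2$. Choose $g_1,\dots,g_r\in G$ with $\langle g_i,g_{i'}\rangle=\mathbf 1_{i=i'}-1/r$, so that $\sum_ig_i=0$. Let

$$f(x)=\tfrac L2\|\Pi_{W^\perp}(x-o)\|^2+\tfrac\sigma2\|\Pi_Wx\|^2.$$

On the $j$th query $c_j$, choose a unit vector $u_j\in U$ orthogonal to $c_1,\dots,c_j$ and $u_1,\dots,u_{j-1}$. Choose $i(j)$ to maximize $|\langle c_j,o+\lambda g_i/\psi\rangle|$, and set

$$a_j=o+\lambda(g_{i(j)}/\psi+u_j).$$

Answer with the best of the points

$$\pm a_1,\ \dots,\ \pm a_j,\qquad\frac{\Pi_Gc_j}{\psi\|\Pi_Gc_j\|},\qquad\frac{\Pi_{U\oplus W}c_j}{\|\Pi_{U\oplus W}c_j\|},$$

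where $0/0$ is read as $0$.

After the method outputs $x$, choose a unit vector $u_0\in W$ orthogonal to $x$ and to all queries. The vectors $h_i=g_i-u_0/\sqrt r$ form an orthonormal basis of $H=G\oplus\mathbb Ru_0$. Define

$$\theta^\star=o+\lambda\alpha u_0,\qquad M=\mathbb R\theta^\star,\qquad\overline M=\mathbb Ro\oplus H,$$

$$\Omega=\operatorname{conv}\big(\{\pm\theta^\star,\pm a_1,\dots,\pm a_T\}\cup\psi^{-1}B_H\cup B_{\overline M^\perp}\big),$$

where $B_E$ is the Euclidean unit ball of a subspace $E$. Note that $a_j=\theta^\star+\lambda(h_{i(j)}/\psi+u_j)$. Let $\varphi$ be twice the gauge of $\Omega$, so that $\rho=2$. Since $\Omega$ lies in the Euclidean ball of radius 2, we have $\|\cdot\|\le\varphi$.

**The answers are valid.** Since $c_j\perp u_0$, the last two candidates maximize $\langle c_j,\cdot\rangle$ over the two balls. For $j'>j$, we have $u_{j'}\perp c_j$, so the choice of $i(j)$ gives $|\langle c_j,a_{j'}\rangle|\le|\langle c_j,a_j\rangle|$. Because $\sum_ig_i=0$, we also have $|\langle c_j,\theta^\star\rangle|=|\langle c_j,o\rangle|\le|\langle c_j,a_j\rangle|$.

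**The norm is decomposable.** Fix a unit vector $y\in\overline M^\perp$. Let $\beta_i$ be the maximum of $0$ and the numbers $\langle y,u_j\rangle$ with $i(j)=i$. Then $\sum_i\beta_i^2\le1$. Put

$$c=y-\psi\sum_i\beta_ih_i+to,$$

with $t$ chosen so that $\langle c,\theta^\star\rangle=1$. Then

$$\langle c,a_j\rangle=1+\lambda\big(\langle y,u_j\rangle-\beta_{i(j)}\big)\in[-1,1],$$

and $\langle c,\cdot\rangle\le1$ on both balls. So $\langle c,\cdot\rangle\le1$ on $\Omega$, with equality at $\theta^\star$ and at $y$. It follows that $\varphi(t_1\theta^\star+t_2y)=2(t_1+t_2)$ for $t_1,t_2\ge0$. By symmetry $\varphi$ is decomposable, and $\varphi(\theta^\star)=2$.

For $z\in H$ and real $t$, write $to+z=t\theta^\star+(z-t\lambda\alpha u_0)$. This gives $\varphi(to+z)\le2(2|t|+\psi\|z\|)$. Hence $\Psi\le2\sqrt{4+\psi^2}\le3\psi$.

**The output is inaccurate.** Let $\iota=1/(2\sqrt{T_0})$ and $c'=o-\iota\sum_{j=1}^Tu_j$. Consider the linear functional given by $c'-(\iota/\alpha)u_0$. It equals $1-\lambda\iota\ge\frac12$ at $\theta^\star$ and at every $a_j$. On the two balls it is at most $\iota\sqrt r\le\frac12$ and $\iota\sqrt T\le\frac12$. So it is at most $1-\lambda\iota$ on $\Omega$.

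If $x\in\Omega$, then $x\perp u_0$ gives $\langle c',o-x\rangle\ge\lambda\iota$. Since $c'\in W^\perp$ and $\|c'\|^2\le\frac54$,

$$f(x)\ge\frac L2\cdot\frac45\lambda^2\iota^2=\frac{L\lambda^2}{10T_0}=1.6\,\epsilon.$$

On the other hand, $f(\hat\theta)\le f(\theta^\star)=\epsilon/2$. Thus $f(x)-f(\hat\theta)>\epsilon$. Finally, strong convexity gives $\frac\sigma2\|\Delta^\star\|^2\le f(\theta^\star)-f(\hat\theta)\le\epsilon/2$. ∎
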